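\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\O{\Omega}
\def\o{\omega}
\def\na{\nabla}
\def\bv{\mathbf{v}}
\def\ba{\mathbf{a}}
\def\bg{\mathbf{g}}
\def\bz{\mathbf{z}}
\def\bpsi{\bm{\psi}}
\def\ou{\overline{u}}
\def\ov{\overline{\mathbf{v}}}
\def\op{\overline{p}}
\def\cN{\mathcal{N}}
\def\cB{\mathcal{B}}
\def\Re{\mathop{\rm Re}}
\def\dist{\mathop{\rm dist}}
\def\pf#1{\medskip\noindent{\bf #1}\ }
\def\endpf{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Local exact controllability of a planar chemotaxis system by one scalar control, and the Pompeiu property}
\author{Claude}
\date{Autonomous unpublished manuscript}
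\maketitle

\begin{abstract}
We consider the Hopf-Cole transform of a Keller-Segel model with logarithmic sensitivity, with Dirichlet conditions in a smooth bounded planar domain. Tao and Zhang controlled this system locally to small trajectories by a vector force. Here only one scalar control is allowed, supported in an arbitrary open set. It is either a source of cells, or a change in the degradation rate of the chemical, which enters as a gradient. Fix any strong trajectory, with positive density in the second case. We prove that a nearby state can be steered exactly onto it if and only if the discrepancy in the vector component is orthogonal to all divergence-free Dirichlet eigenfields of the Laplacian. For a simply connected domain, local exact controllability is therefore equivalent to the Pompeiu property. It holds in every noncircular ellipse and fails in a disc.
\end{abstract}

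\noindent{\bf Key Words.} Exact controllability, chemotaxis, scalar control, Pompeiu property, Carleman estimate

\noindent{\bf Mathematics Subject Classification (2020).} 35K55, 35N25, 93B05, 93B07

\section{Introduction and the main results}

Endothelial cells migrate up the gradient of a growth factor, which they consume as they move. A model for this process goes back to \cite{LSN}. With normalized constants and two external actions, it reads
\begin{equation}\label{KS}
u_t=\na\cdot(\na u-u\na\ln c)+h_1,\qquad c_t=\Delta c-(u+h_2)c .
\end{equation}
Here $u$ is the cell density and $c$ is the chemical concentration. The function $h_1$ adds or removes cells, and $h_2$ raises or lowers the degradation rate of the chemical. The Hopf-Cole variable $\bv=-\na\ln c$ removes the singularity at $c=0$.

Let $\O\subset\mathbb{R}^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $\o\subset\O$ be nonempty and open, $T>0$, $Q=\O\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Fix a constant $\op\geq0$. With the boundary conditions of Tao and Zhang \cite{TZ}, the transformed system is
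\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t-\Delta u=\na\cdot(u\bv)+h_1,&(x,t)\in Q,\\
\bv_t-\Delta\bv=\na(-|\bv|^2+u+h_2),&(x,t)\in Q,\\
u=\op,\quad\bv=0,&(x,t)\in\Sigma,\\
(u,\bv)(x,0)=(u_0,\bv_0)(x),&x\in\O.
\end{array}\right.
\end{equation}

In \cite{TZ}, local exact controllability to small trajectories is proved in dimensions $n\le3$, with $h_1=0$ and with an arbitrary vector force supported in $\o$ in place of $\na h_2$. Such a force is in general not a gradient, so it corresponds to neither of the actions in (\ref{KS}). We ask what these actions achieve by themselves. Thus we take one scalar function $h$ supported in $\o$ and consider the two cases
$$\text{(I)}\quad(h_1,h_2)=(h,0),\qquad\qquad\text{(II)}\quad(h_1,h_2)=(0,h).$$
In both cases $\mathrm{curl}\,\bv$ solves the uncontrolled heat equation in all of $Q$. It can be influenced only through the condition $\bv=0$ on $\Sigma$, which links it to $\na\cdot\bv$. The answer will depend on the shape of $\O$.

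For the classical Keller-Segel system, local controllability was obtained in \cite{GZ} with a control on the cells, and in \cite{CG}, near constant states, with a control on the chemical. Global boundary controllability of a chemotaxis-fluid system, with controls on all components, was recently proved in \cite{TY}. In these models the chemical is a scalar unknown, so the difficulty above does not occur.

We use the same notation for spaces of scalar and of vector functions, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\O)$. Put
$$V(0,T)=L^2(0,T;H^2(\O)\cap H^1_0(\O))\cap H^1(0,T;L^2(\O)).$$
Solutions are strong: $(u-\op,\bv)\in V(0,T)$, with $h_1\in L^2(Q)$ and $h_2\in L^2(0,T;H^1(\O))$. A \emph{trajectory} is a solution $(\ou,\ov)$ with $h_1=h_2=0$, and $(\ou_0,\ov_0)$ denotes its initial value. The system is \emph{locally exactly controllable} to $(\ou,\ov)$ if every initial state in an $H^1_0$-neighborhood of $(\ou_0,\ov_0)$ can be steered to $(\ou,\ov)(T)$.

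Let $\cN$ be the closed span in $L^2(\O)$ of all solutions, for all $\lambda>0$, of
\begin{equation}\label{eig}
-\Delta\bpsi=\lambda\bpsi,\quad\na\cdot\bpsi=0\ \text{ in }\O,\qquad\bpsi=0\ \text{ on }\Gamma.
\end{equation}
The main result says that $\cN$ is the only local obstruction.

\begin{theorem}\label{main}
Let $(\ou,\ov)$ be a trajectory and $m\geq1$ an integer. Consider case {\rm(I)}, or case {\rm(II)} under the assumption that $\ou>0$ in $Q$.

{\rm(i)} If a solution of (\ref{sys}) satisfies $\bv(T)=\ov(T)$, then $\bv_0-\ov_0\perp\cN$.

{\rm(ii)} There are $\delta,C>0$, depending on $\O,\o,T,m$ and the trajectory, with the following property. If $Y_0=(u_0-\ou_0,\bv_0-\ov_0)\in H^1_0(\O)$ satisfies
$$\|Y_0\|_{H^1(\O)}\leq\delta\quad\text{and}\quad\bv_0-\ov_0\perp\cN,$$
then there is $h\in H^m_0(\o\times(0,T))$, with $\|h\|_{H^m}\leq C\|Y_0\|_{H^1(\O)}$, for which (\ref{sys}) has a solution with
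$$u(T)=\ou(T),\qquad\bv(T)=\ov(T).$$

{\rm(iii)} Suppose also that $u_0\geq0$ and, in case {\rm(I)}, that $\op>0$ and $\ou>0$ in $Q$. Then, for $\delta$ small enough, this solution satisfies $u\geq0$ in $Q$.
\end{theorem}

Recall that $\O$ has the \emph{Pompeiu property} if zero is the only continuous function on $\mathbb{R}^2$ whose integral vanishes over every congruent copy of $\O$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, system (\ref{sys}) is locally exactly controllable to $(\ou,\ov)$ if and only if $\cN=\{0\}$. If $\O$ is simply connected, this holds if and only if $\O$ has the Pompeiu property.
\end{corollary}

Thus one scalar control suffices in every noncircular ellipse \cite{BST}, and in every smooth simply connected domain whose boundary is not real analytic \cite{W2}. It does not suffice in a disc, even if $\o=\O$. Nor does it suffice in the noncircular domains without the Pompeiu property found in 2026 by Colbrook and Stepaniants and by Cao-Labora and de Dios Pont (see \cite[Section 1.4]{Guo}). Unless $\O$ is a disc or a concentric annulus, $\cN$ has finite dimension (Theorem \ref{geo}).

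\begin{remark}
No smallness of the trajectory is needed. Parts {\rm(i)} and {\rm(ii)} allow $\op=0$, a case outside the method of \cite{TZ} (see Remark 1.1 there). In case {\rm(I)} they even allow $\ou\equiv0$.
\end{remark}

\begin{remark}
Gradients are orthogonal to $\cN$. So if $\bv_0$ and $\ov_0$ both come from concentrations, the orthogonality condition holds in every domain. The boundary condition does not force $\bv$ to remain a gradient, however. Our results concern (\ref{sys}), and not a boundary value problem for $c$.
\end{remark}

\begin{remark}
Part {\rm(i)} holds in any dimension. The proof of {\rm(ii)} relies on the planar geometry of Section 2, and we do not settle the three-dimensional case.
\end{remark}

Parabolic systems with first order couplings and few controls are usually treated by recovering the unobserved adjoint components from the observed ones inside $\o$. This is done by local energy estimates in \cite{Gue,TZ} and algebraically in \cite{DL}. Here such a recovery is impossible, since every divergence-free solution of the heat equation in $\o$ gives an unobserved local solution of the adjoint system. Problem (\ref{eig}) is known as the obstruction to decay in linear thermoelasticity \cite{Daf,LeZ}, and a related overdetermined problem governs approximate controllability in \cite{LiZ}. For exact controllability one needs a quantitative estimate. It must allow coefficients that depend on $x$ and $t$, and an observation set far from the boundary, where the coupling takes place.

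To prove this estimate, we consider an adjoint solution that violates it, at the time when its norm touches a barrier $e^{\Lambda/t^3}$. A Carleman estimate shows that its scalar part and its divergence are negligible up to the boundary, also at nearby complex times. In the imaginary time direction the remaining field solves the free Schr\"odinger equation up to a negligible error, and this produces divergence-free quasimodes. We exclude those by extending to quasimodes the stationary phase argument of Berenstein \cite{Ber}. The link between Schr\"odinger evolution and quasimodes is in the spirit of \cite{BZ}; see \cite{DM} for its use with autonomous parabolic equations. The last step is a compactness-uniqueness argument, a method applied to null controllability in \cite{FLZ,Ol}.

Section 2 treats the quasimodes. Section 3 deals with the linearized system, and Section 4 contains the proofs of Theorem \ref{main} and Corollary \ref{cor}.

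\section{Divergence-free eigenfields and quasimodes}

A \emph{quasimode sequence} consists of numbers $\kappa\to\infty$ and fields $\bpsi\in C^\infty(\overline\O;\mathbb{C}^2)$ vanishing on $\Gamma$ such that
\begin{equation}\label{qm}
\|\bpsi\|=1,\qquad\|(\Delta+\kappa^2)\bpsi\|=o(\kappa),\qquad\|\na\cdot\bpsi\|_{C^1(\overline\O)}+\|\Delta\bpsi\|_{L^\infty(\Gamma)}=O(1).
\end{equation}
We omit the index of the sequence. We write $(x_1,x_2)^\perp=(-x_2,x_1)$, and $\mathbf{e}_\vartheta=x^\perp/|x|$ in polar coordinates $(r,\vartheta)$.

\begin{theorem}\label{geo}
There is no quasimode sequence orthogonal to $\cN$. If $\O$ is a disc or a concentric annulus, centered at $0$, then $\cN$ consists of the $L^2$ fields $f(r)\mathbf{e}_\vartheta$. Otherwise $\dim\cN<\infty$. In all cases, the orthogonal projection onto $\cN$ is bounded on every $H^j(\O)$, $j\ge0$.
\end{theorem}

The assertion on $\dim\cN$ is essentially due to Berenstein \cite{Ber}, and to Enciso, Fern\'andez, Ruiz and Sicbaldi \cite[Theorem 6.1]{EFRS} for multiply connected domains. What we need in addition is the tolerance $o(\kappa)$ in (\ref{qm}).

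Let $\Gamma_0,\dots,\Gamma_J$ be the components of $\Gamma$, with $\Gamma_0$ the outer one. Put $\mathbf{F}=(\Delta+\kappa^2)\bpsi$ and $\bg=\partial_\nu\bpsi$, and let $f_j$ be the mean of $\bg\cdot\nu^\perp$ on $\Gamma_j$.

\begin{lemma}\label{trace}
For a quasimode sequence, $\bg=f_j\nu^\perp+O(1)$ uniformly on $\Gamma_j$. Along a subsequence, $f_j/\kappa\to a_j\in\mathbb{C}$ for every $j$, and $a_0\neq0$.
\end{lemma}

\pf{Proof.} Let $d=\na\cdot\bpsi$ and $w=\partial_1\psi_2-\partial_2\psi_1$. Since $\bpsi=0$ on $\Gamma$, we have $\bg=d\,\nu+w\,\nu^\perp$ there. The identity
\begin{equation}\label{hodge}
\Delta\bpsi=\na d+\na^\perp w
\end{equation}
and (\ref{qm}) give $\na w=O(1)$ on $\Gamma$. This proves the first assertion.

For a smooth real field $\mathbf{q}$, the Rellich identity reads
\begin{equation}\label{rel}
\begin{split}
\int_\Gamma(\mathbf{q}\cdot\nu)|\bg|^2={}&2\Re\int_\O\mathbf{F}\cdot(\mathbf{q}\cdot\na)\overline\bpsi+2\Re\sum_{i,l}\int_\O\partial_iq_l\,\partial_i\bpsi\cdot\partial_l\overline\bpsi\\
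&+\int_\O(\na\cdot\mathbf{q})(\kappa^2|\bpsi|^2-|\na\bpsi|^2).
\end{split}
\end{equation}
By (\ref{qm}), $\|\na\bpsi\|^2=\kappa^2+o(\kappa)$. Taking $\mathbf{q}=\nu$ on $\Gamma$ gives $f_j=O(\kappa)$, so the limits $a_j$ exist along a subsequence. Taking $\mathbf{q}=x$ gives $\sum_j|a_j|^2\int_{\Gamma_j}x\cdot\nu=2$. The integrals with $j\geq1$ are negative, so $a_0\neq0$. \endpf

We shall use Green's formula: for every smooth field $\mathbf{V}$,
\begin{equation}\label{green}
\int_\Gamma\bg\cdot\mathbf{V}=\int_\O\mathbf{F}\cdot\mathbf{V}-\int_\O\bpsi\cdot(\Delta+\kappa^2)\mathbf{V}.
\end{equation}

\begin{lemma}\label{circ}
If $a_j\neq0$, then $\Gamma_j$ is a circle.
\end{lemma}

\pf{Proof.} Write $\theta=(\cos\vartheta,\sin\vartheta)$ and extend $\mathbf{F}$ by zero. Its Fourier transform satisfies
$$\int_0^{2\pi}|\widehat{\mathbf{F}}(\kappa\theta)|^2d\vartheta\leq C\kappa^{-1}\|\mathbf{F}\|^2=o(\kappa).$$
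Indeed, on an arc where $|\theta_2|\geq1/2$, take $\kappa\theta_1$ as the variable, and apply the Cauchy-Schwarz inequality in $x_2$ and Plancherel's theorem in $x_1$. The other arcs are symmetric. Now (\ref{green}) with $\mathbf{V}=\theta^\perp e^{-i\kappa\theta\cdot x}$ and Lemma \ref{trace} give
\begin{equation}\label{far}
G(\vartheta):=\kappa^{1/2}\sum_{n=0}^J\frac{f_n}{\kappa}\int_{\Gamma_n}(\nu\cdot\theta)e^{-i\kappa\theta\cdot x}\longrightarrow0\quad\text{in }L^2(0,2\pi).
\end{equation}

Suppose that $a_j\ne0$ and that the curvature of $\Gamma_j$ is not constant. Then on some arc of $\Gamma_j$ neither the curvature nor its derivative vanishes. By Sard's theorem, the normal directions of this arc contain a compact interval $U$ of angles, of positive length, for which $\pm\theta$ are regular values of $\nu:\Gamma\to S^1$. For $\vartheta\in U$, the points of $\Gamma$ with $\nu=\pm\theta$ form finitely many distinct smooth branches $x^1(\vartheta),\dots,x^N(\vartheta)$. We take $x^1$ on the chosen arc.

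Put $s_l=x^l\cdot\theta$ and $R_l=s_l+s_l''$. Then $x^l=s_l\theta+s_l'\theta^\perp$ and $(x^l)'=R_l\theta^\perp$. So $|R_l|$ is the radius of curvature at $x^l$, and $R_1$ is not constant on any subinterval. Stationary phase gives, uniformly on $U$,
$$G=\sum_{l=1}^Nc_l|R_l|^{1/2}e^{-i\kappa s_l}+o(1),$$
where the $c_l$ are constants and $|c_1|=\sqrt{2\pi}\,|a_j|\neq0$.

Shrink $U$ so that each $s_l'-s_1'$ vanishes either identically or nowhere. Let $\mathcal{I}$ be the set of indices of the first kind. For $l\in\mathcal{I}$, the constants $\delta_l=s_l-s_1$ are distinct, because the points $x^l$ are, and $R_l=R_1+\delta_l$. Along a subsequence, $e^{-i\kappa\delta_l}\to e_l$ with $|e_l|=1$. Multiply (\ref{far}) by $e^{i\kappa s_1}$ and take the weak limit. The terms with $l\notin\mathcal{I}$ disappear by the Riemann-Lebesgue lemma. Hence
$$\sum_{l\in\mathcal{I}}c_le_l|R+\delta_l|^{1/2}=0$$
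for all $R$ in an interval on which no $R+\delta_l$ vanishes. Repeated differentiation in $R$ gives a Vandermonde system with the distinct nodes $(R+\delta_l)^{-1}$. Therefore $c_1=0$, a contradiction. \endpf

\pf{Proof of Theorem \ref{geo}.} Suppose first that $\O$ is neither a disc nor a concentric annulus. We show that there is no quasimode sequence at all. If there were one, $\Gamma_0$ would be a circle, say $r=R_0$. Then $\O$ has a hole which is not a disc centered at $0$. Choose a polar box $|r-r_0|\leq\epsilon$, $|\vartheta-\vartheta_0|\leq\epsilon$ inside this hole, with $r_0>\epsilon$. Set
$$\mathbf{V}=\chi(\vartheta)\eta(r)r^{-1/2}e^{i\kappa r}\mathbf{e}_\vartheta.$$
Here $\chi\geq0$ is a nonzero smooth function supported in $|\vartheta-\vartheta_0|<\epsilon$, and $\eta$ is smooth, equal to $0$ for $r\leq r_0-\epsilon$ and to $1$ for $r\geq r_0+\epsilon$.

The terms containing derivatives of $\eta$ are supported in the hole, so $(\Delta+\kappa^2)\mathbf{V}=O(1)$ in $\O$. Dividing (\ref{green}) by $\kappa$, we obtain $\sum_ja_j\int_{\Gamma_j}\nu^\perp\cdot\mathbf{V}\to0$. If $j\geq1$ and $a_j\neq0$, then $\Gamma_j$ is a circle. If it is centered at $0$, then $\mathbf{V}$ vanishes on it. If not, $r$ has at most two critical points on it, and the integral tends to zero. But the term $j=0$ has the constant modulus $|a_0|R_0^{1/2}\int\chi>0$. This is a contradiction.

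Normalized solutions of (\ref{eig}) with $\lambda\to\infty$ would form a quasimode sequence. Hence $\cN$ is spanned by finitely many smooth fields, and its projection is bounded on $H^j(\O)$.

Now let $\O$ be a disc or an annulus centered at $0$. The orthogonal projection onto the fields $f(r)\mathbf{e}_\vartheta$ is the average
$$\Pi\bpsi(x)=\int_{O(2)}(\det M)\,M^{-1}\bpsi(Mx)\,dM.$$
It is bounded on $H^j(\O)$ and commutes with the Dirichlet Laplacian. Its range consists of divergence-free fields, and hence lies in $\cN$. If $\Pi\bpsi=0$, then $\bpsi\cdot\mathbf{e}_\vartheta$ has mean zero on each circle $r=\text{const}$, so all $f_j$ vanish. By Lemma \ref{trace}, no quasimode sequence is orthogonal to the range of $\Pi$. Finally, if $\bpsi$ solves (\ref{eig}) and $\Pi\bpsi=0$, then (\ref{hodge}) gives $\bg=f_j\nu^\perp=0$, and (\ref{rel}) with $\mathbf{q}=x$ gives $\bpsi=0$. So $\cN$ is the range of $\Pi$. \endpf

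\section{Null controllability of the linearized system}

Let $A=-\Delta$ with Dirichlet conditions, acting on each component. Put $H=L^2(\O)\times\cN^\perp$, and let $P$ be the orthogonal projection onto $H$. It commutes with $A$ and is bounded on each $H^j(\O)$. It changes neither the scalar component nor the divergence of the vector component.

The control will act on a short time interval, where the trajectory is analytic in time.

\begin{lemma}\label{traj}
There are $t_2\in(0,T)$ and a complex disc centered at $t_2$ to which $(\ou,\ov)$ extends holomorphically, with values in $H^j(\O)$ for every $j$.
\end{lemma}

\pf{Proof.} The function $U=(\ou-\op,\ov)$ solves $U_t+AU=f(U)$, where $f:D(A^{3/4})\to L^2(\O)$ is a continuous polynomial map. For a sectorial operator and an analytic map $f$ on $D(A^{3/4})$, the local solution with data in this space is analytic in time after the initial instant \cite[Section 3.4]{Hen}. Start from a time at which $U\in D(A)$. By uniqueness of strong solutions, $U$ is holomorphic with values in $D(A^{3/4})$ on some disc centered in $(0,T)$. On the same disc, $AU=f(U)-U_t$ and elliptic regularity give holomorphy in $H^2,H^3,\dots$ successively. \endpf

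Set $\ba(t)=\ov(t_2-t)$ and $B(t)=\ou(t_2-t)$. Fix $0<L<\min\{1,t_2\}$ such that these functions are holomorphic near the closure of $D=\{t\in\mathbb{C}:|t|<3L\}$. Put $D^+=D\cap\{\Re t>0\}$.

In case (I), let $\o'=\o$. In case (II), let $\mathbf{b}=\ba+\na\ln B$ for $t\in[0,L]$, and fix a nonempty open set $\o'\Subset\o$. We then decrease $L$ so that all integral curves of $\mathbf{b}$ which start in $\o'$ during $[0,L]$ stay in a fixed compact subset of $\o$ until time $L$.

For $Z=(\varphi,\bpsi)$ we always write $d=\na\cdot\bpsi$. With $Y=(y,\bz)$, define
$$\mathcal{R}(t)Z=(-\ba\cdot\na\varphi-d,\ 2\ba d-B\na\varphi),\qquad\mathcal{R}^*(t)Y=\big(\na\cdot(\ba y+B\bz),\ \na(y-2\ba\cdot\bz)\big).$$
Let $\cB h=(h,0)$ and $\cB^*Z=\varphi$ in case (I). Let $\cB h=(0,\na h)$ and $\cB^*Z=-d$ in case (II). After a shift of time, the linearization of (\ref{sys}) on $(t_2-L,t_2)$, with a source $F$, is
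\begin{equation}\label{lin}
Y_t+AY=\mathcal{R}^*(L-t)Y+F+\cB h\ \text{ in }(0,L),\qquad Y(0)=Y_1.
\end{equation}
Gradients are orthogonal to $\cN$, so $Y$ takes values in $H$ whenever $Y_1$ and $F$ do. For a parameter $\mu\geq1$, put
$$\varrho(t)=e^{-\mu/t^3},\qquad\hat\varrho(t)=\varrho(L-t).$$

\begin{theorem}\label{null}
There are $\mu\ge1$, $C>0$ and a linear map $(Y_1,F)\mapsto h\in H^m_0(\o\times(0,L))$, defined for $Y_1\in H\cap H^1_0(\O)$ and $\hat\varrho^{-6}F\in L^2(0,L;H)$, such that the solution of (\ref{lin}) satisfies $Y(L)=0$ and
\begin{equation}\label{cost}
\|h\|_{H^m}+\|\hat\varrho^{-3}Y\|_{V(0,L)}\leq C\big(\|Y_1\|_{H^1(\O)}+\|\hat\varrho^{-6}F\|_{L^2(0,L;H)}\big).
\end{equation}
\end{theorem}

The adjoint system in $H$, with time reversed, is
\begin{equation}\label{adj}
Z_t+AZ=P\mathcal{R}(t)Z,\qquad Z(0)\in H.
\end{equation}
Its solutions satisfy
\begin{equation}\label{phid}
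\varphi_t-\Delta\varphi=-\ba\cdot\na\varphi-d,\qquad d_t-\Delta d=\na\cdot(2\ba d-B\na\varphi).
\end{equation}
No boundary condition is available for $d$. We shall deduce Theorem \ref{null} from the following observability estimate, in which $H^{-m}$ is the dual of $H_0^m$.

\begin{theorem}\label{obs}
There are $\mu\ge1$ and $C>0$ such that every solution of (\ref{adj}) satisfies
$$\sup_{0<t\leq L}\varrho(t)^6\|Z(t)\|\leq C\|\varrho^4\cB^*Z\|_{H^{-m}(\o\times(0,L))}.$$
\end{theorem}

We begin with two auxiliary lemmas.

\begin{lemma}\label{cplx}
Every solution of (\ref{adj}) extends to a holomorphic solution on $D^+$, with values in $H\cap H^1_0(\O)\cap H^j(\O)$ for all $j$. If $s\in[0,L]$, $\Re\zeta>0$ and $s+\zeta\in D$, then
\begin{equation}\label{ray}
\|Z(s+\zeta)\|\leq\exp\big(C|\zeta|^2/\Re\zeta\big)\|Z(s)\|.
\end{equation}
If $k\geq1$ and $\|Z\|\leq M$ on a disc in $D^+$ with center $t$ and radius $k^{-2}$, then
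\begin{equation}\label{bern}
\|\partial_t^lZ(t)\|_{H^j(\O)}\leq C_{j,l}\,k^{j+2l}M.
\end{equation}
\end{lemma}

\pf{Proof.} The Galerkin approximations in an eigenbasis of $A$ in $H$ are holomorphic on $D$. Since $\|\mathcal{R}(t)Z\|\leq C\|\na Z\|$, along the ray $t=s+re^{i\vartheta}$, $|\vartheta|<\pi/2$, they satisfy
$$\frac12\frac{d}{dr}\|Z\|^2\leq-\cos\vartheta\,\|\na Z\|^2+C\|\na Z\|\|Z\|\leq\frac{C}{\cos\vartheta}\|Z\|^2.$$
This gives (\ref{ray}) for the approximations. They also satisfy
\begin{equation}\label{h1}
\|\na Z\|^2\leq2\|Z_t\|\|Z\|+C\|Z\|^2,
\end{equation}
and they converge in $C([0,L];H)$. By Vitali's theorem they converge on $D^+$ to a holomorphic $H^1_0$-valued solution, which satisfies (\ref{ray}) and (\ref{h1}). Elliptic regularity and the boundedness of $P$ on $H^j(\O)$ give holomorphy in every $H^j(\O)$, together with
$$\|Z\|_{H^{j+2}(\O)}\leq C_j\big(\|Z_t\|_{H^j(\O)}+\|Z\|_{H^{j+1}(\O)}\big).$$
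Now (\ref{bern}) follows by induction from this inequality, (\ref{h1}) and Cauchy's estimates on shrinking discs. \endpf

The next Carleman estimate is of a classical type. We include the proof because we need a weight that is independent of time and vanishes on $\Gamma$.

\begin{lemma}\label{carl}
Let $\o_0\Subset\O$ be nonempty and open. There is $\beta\in C^\infty(\overline\O)$, comparable to $\dist(\cdot,\Gamma)$, such that for all large $s$ and all $w\in C_c^\infty((\O\setminus\overline{\o_0})\times\mathbb{R})$,
$$I(w):=s^3\|w\|_s^2+s\|\na w\|_s^2+s^{-1}\|\Delta w\|_s^2\leq C\|w_t-\Delta w\|_s^2,$$
where $\|w\|_s=\|e^{s\beta}w\|_{L^2(\O\times\mathbb{R})}$.
\end{lemma}

\pf{Proof.} By \cite[Lemma 1.1]{FI}, there is a smooth $\rho$, positive in $\O$ and zero on $\Gamma$, with $\na\rho\neq0$ on $\overline\O\setminus\o_0$. For $\alpha\ge1$, put $\beta=e^{\alpha\rho}-1$, $\gamma=\alpha e^{\alpha\rho}$ and $f=e^{s\beta}w$. Then $e^{s\beta}(w_t-\Delta w)=Sf+Mf$, where
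$$S=-\Delta-s^2|\na\beta|^2,\qquad M=\partial_t+2s\na\beta\cdot\na+s\Delta\beta.$$
Integrating by parts over $\O\times\mathbb{R}$, we find
$$2\Re\int Sf\,\overline{Mf}=4s\int\beta''(\na f,\na\overline f)+4s^3\int\beta''(\na\beta,\na\beta)|f|^2-s\int\Delta^2\beta\,|f|^2.$$
Since $\beta''=\gamma(\alpha\na\rho\otimes\na\rho+\rho'')$, the right side is at least
$$-C_0s\int\gamma|\na f|^2+(c_0\alpha-C_0)s^3\int\gamma^3|f|^2-C_\alpha s\int|f|^2,$$
with $c_0,C_0>0$ independent of $\alpha$. Multiplying $Sf$ by $s\gamma\overline f$ gives
$$(C_0+1)s\int\gamma|\na f|^2\leq\frac12\int|Sf|^2+C_0's^3\int\gamma^3|f|^2+C_\alpha s^2\int|f|^2,$$
with $C_0'$ independent of $\alpha$. Fix $\alpha$ large, and then take $s$ large. We obtain
$$\int\big(|Sf|^2+s|\na f|^2+s^3|f|^2\big)\leq C\int|Sf+Mf|^2.$$
Since $|\Delta f|\leq|Sf|+Cs^2|f|$, the lemma follows on returning to $w$. \endpf

The main step is an estimate with a compact remainder.

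\begin{proposition}\label{high}
Let $n=m+2$. There is $\mu\geq1$ such that every solution of (\ref{adj}) satisfies
$$\sup_{0<t\leq L}\varrho(t)^6\|Z(t)\|\leq\|Z(L/2)\|+\|\varrho^5\varphi\|_{H^{-n}(\o'\times(0,L))}.$$
\end{proposition}

\pf{Proof.} Suppose not. Then for each $\mu=1,2,\dots$ there is a solution for which the right side is at most $1$ and the left side exceeds $1$. We shall construct a quasimode sequence orthogonal to $\cN$. All constants below are independent of $\mu$, and all statements are for large $\mu$.

\pf{Step 1. Choice of a time and a frequency.} Put
$$\Lambda=\sup_{0<t\leq L}t^3\ln\|Z(t)\|>6\mu.$$
Each $Z$ is bounded near $t=0$, and $\|Z\|\leq C$ on $[L/2,L]$. So the supremum is attained at some $t_0\in(0,L/2)$. Define
$$K=\Lambda t_0^{-3},\qquad k=(3\Lambda)^{1/2}t_0^{-2}.$$
Since $\Lambda\to\infty$, we have
\begin{equation}\label{par}
k\to\infty,\qquad k^2t_0=3K,\qquad t_0\geq k^{-1/2},\qquad k^{3/2}=o(K).
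\end{equation}
Replace $Z$ by $e^{-K}Z$. Then
\begin{equation}\label{norm}
\|Z(t_0)\|=1,\qquad\|Z(t)\|\leq e^{\Lambda/t^3-K}\ \text{ on }(0,L],\qquad\|\varrho^5\varphi\|_{H^{-n}(\o'\times(0,L))}\leq e^{-K}.
\end{equation}
The two sides of the middle inequality are tangent at $t_0$, so $\frac{d}{dt}\ln\|Z\|=-k^2$ there. The energy identity gives $\|\na Z(t_0)\|^2=k^2+O(\|\na Z(t_0)\|)$, that is,
\begin{equation}\label{freq}
\|\na Z(t_0)\|=k+O(1).
\end{equation}

By (\ref{norm}), $\|Z(t)\|\leq e^{Ck^2|t-t_0|}$ on $[t_0/4,2t_0]$. For complex $t=\sigma+i\tau$ with $|t-t_0|\leq t_0/2$, put $\xi=k^{-2}+|\tau|/k$. By (\ref{par}), $\sigma-\xi\geq t_0/4$. Apply (\ref{ray}) with $s=\sigma-\xi$ and $\zeta=\xi+i\tau$, for which $|\zeta|^2/\xi\leq1+k|\tau|$. Together with (\ref{bern}), this yields
\begin{equation}\label{grow}
\|\partial_t^lZ(\sigma+i\tau)\|_{H^j(\O)}\leq C_{j,l}\,k^{j+2l}e^{C_1(k^2|\sigma-t_0|+k|\tau|)},\qquad|\sigma+i\tau-t_0|\leq t_0/3,
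\end{equation}
where $C_1\geq1$ does not depend on $j$ or $l$.

\pf{Step 2. Smallness in the observation set at complex times.} Fix nonempty open sets $\o_0\Subset\o_1\Subset\o'$. Let $r=\epsilon t_0$, where $\epsilon\in(0,1/12)$ is a small constant. On the disc $|t-t_0|\leq4r$, the exponential in (\ref{grow}) is at most $e^{24C_1\epsilon K}$.

Take a cutoff $\widetilde\chi$ supported in $\o'\times(t_0-2r,t_0+2r)$, equal to $1$ on $\o_1\times[t_0-r,t_0+r]$, with derivatives of order $j$ bounded by $C_jk^{2j}$. Since $\mu<\Lambda/6$, for small $\epsilon$ we have $|\partial_t^j\varrho^{-5}|\leq C_jk^{2j}e^{6K/7}$ on its support. So (\ref{norm}) and (\ref{grow}) give
$$\|\widetilde\chi\varphi\|_{H^{-n}(\mathbb{R}^3)}\leq k^Ce^{-K/7},\qquad\|\widetilde\chi\varphi\|_{H^{n+8}(\mathbb{R}^3)}\leq k^Ce^{24C_1\epsilon K}.$$
Interpolate to $H^4(\mathbb{R}^3)$ and take traces. For small $\epsilon$, we get $\|\varphi(t)\|_{H^3(\o_1)}\leq e^{-K/15}$ on the segment $[t_0-r,t_0+r]$.

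The function $\ln\|\varphi(t)\|_{H^3(\o_1)}$ is subharmonic. In the disc $|t-t_0|<4r$ slit along this segment, the harmonic measure of the slit is at least an absolute constant $\theta_0>0$ on $|t-t_0|\leq3r$. On this smaller disc, therefore,
$$\|\varphi(t)\|_{H^3(\o_1)}\leq k^C\exp\big(-\theta_0K/15+24C_1\epsilon K\big).$$
Fix $\epsilon$ so that, in addition, $24C_1\epsilon<\theta_0/30$. Cauchy's estimate bounds $\varphi_t$, and then the first equation of (\ref{phid}) bounds $d$. Writing $W=(\varphi,d)$, we obtain a constant $c>0$ with
\begin{equation}\label{loc}
\|W(t)\|_{H^1(\o_1)}\leq e^{-cK},\qquad t\in\mathbb{C},\ |t-t_0|\leq2r.
\end{equation}

\pf{Step 3. Smallness outside a thin boundary layer.} Put
$$\ell=k^{-1}\ln k,\qquad s=k^{3/2}.$$
By (\ref{par}), $\ell<r$ and $s=o(K)$. Fix $|\tau|\leq\ell$ and regard $W(\sigma+i\tau)$ as a solution of (\ref{phid}) in the real time $\sigma$. All estimates will be uniform in $\tau$.

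Let $\beta$ be given by Lemma \ref{carl}, and set $\chi(x)=\chi_0(x)\chi_1(s\beta(x))$. Here $1-\chi_0\in C_c^\infty(\o_1)$, $\chi_0=0$ near $\overline{\o_0}$, and $\chi_1$ is smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $\eta_0\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$, and set
$$\eta(\sigma)=\eta_0\Big(\frac{\sigma-t_0}{r}\Big)\exp\Big(-2C_1\sqrt{1+k^4(\sigma-t_0)^2}\Big),\qquad(w_1,w_2)=\chi\eta\,W(\sigma+i\tau).$$
The logarithmic derivative of the exponential factor is $O(k^2)$. Hence Lemma \ref{carl} and (\ref{phid}) give
\begin{align*}
I(w_1)&\leq C\big(k^4\|w_1\|_s^2+\|\na w_1\|_s^2+\|w_2\|_s^2+E\big),\\
I(w_2)&\leq C\big(k^4\|w_2\|_s^2+\|\na w_2\|_s^2+\|\na w_1\|_s^2+\|\Delta w_1\|_s^2+E\big).
\end{align*}
Here $E$ collects the squared weighted norms of the terms in which $\chi_0$, $\eta_0$ or $\chi_1$ is differentiated. These terms involve only $W$ and $\na W$, and their weighted norms are bounded as follows.
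\begin{itemize}
\item For derivatives of $\chi_0$, (\ref{loc}) gives the bound $k^Ce^{Cs-cK}\leq1$.
\item For the derivative of $\eta_0$, we have $k^2|\sigma-t_0|\geq3\epsilon K/2$. So (\ref{grow}) and the exponential factor in $\eta$ give the bound $k^Ce^{Cs-\epsilon K}\leq1$.
\item For derivatives of $\chi_1$, we have $e^{s\beta}\leq e^2$. Since $e^{C_1k|\tau|}\leq k^{C_1}$, (\ref{grow}) and the same factor give the bound $k^C$.
\end{itemize}
Thus $E\leq k^C$. Multiply the first inequality by $s^2$ and add the second. Since $k^4=o(s^3)$, all terms other than $E$ are absorbed, and
$$\|w_1\|_s+\|w_2\|_s\leq k^C.$$

Let $\delta_*=k^{-5/4}$ and $J_0=(t_0-k^{-2},t_0+k^{-2})$. On $J_0$, $\eta$ is bounded below by a positive constant. Where $\dist(x,\Gamma)\geq\delta_*$, we have $s\beta\geq ck^{1/4}$. Using (\ref{loc}) on $\o_1$, we conclude that
\begin{equation}\label{int}
\|W(\cdot+i\tau)\|_{L^2(\{\dist(x,\Gamma)>\delta_*\}\times J_0)}=O(k^{-\infty}),
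\end{equation}
where $O(k^{-\infty})$ means $O(k^{-N})$ for every $N$.

\pf{Step 4. Smallness up to the boundary.} The remaining layer is much thinner than the wavelength $k^{-1}$. For every $j\geq1$,
$$\|f\|_{L^2(0,\delta_*)}\leq C_j\big(\|f\|_{L^2(\delta_*,2\delta_*)}+\delta_*^j\|f^{(j)}\|_{L^2(0,2\delta_*)}\big).$$
This follows from Taylor's formula, scaling, and the equivalence of norms on polynomials of degree less than $j$. Apply it to $W$ along the normals to $\Gamma$. By (\ref{grow}), the last term contributes $O(k^{C_1+1-j/4})$. As $j$ is arbitrary, (\ref{int}) holds on all of $\O\times J_0$. Rescale $J_0$ to unit length and interpolate with the polynomial bounds (\ref{grow}). This gives, for every $j$,
\begin{equation}\label{all}
\sup_{|\tau|\leq\ell}\|W(t_0+i\tau)\|_{H^j(\O)}=O(k^{-\infty}).
\end{equation}

\pf{Step 5. Construction of a quasimode.} Let $\bm\Psi(\tau)=\bpsi(t_0+i\tau)$, which is orthogonal to $\cN$ and vanishes on $\Gamma$. The term $\mathcal{R}Z$ depends only on $\na\varphi$ and $d$. So (\ref{adj}) and (\ref{all}) imply, in every $H^j(\O)$ and uniformly for $|\tau|\leq\ell$,
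\begin{equation}\label{schr}
i\partial_\tau\bm\Psi-A\bm\Psi=O(k^{-\infty}),\qquad\na\cdot\bm\Psi=O(k^{-\infty}).
\end{equation}
In particular, $\Delta\bm\Psi=O(k^{-\infty})$ uniformly on $\Gamma$.

By (\ref{norm})--(\ref{grow}) and (\ref{all}),
$$\|\bm\Psi(0)\|\leq1,\qquad\|A^{1/2}\bm\Psi(0)\|=k+O(1),\qquad\|A\bm\Psi(0)\|\leq Ck^2.$$
The spectrum below $k^2/4$ contributes at most $k^2/4$ to $\|A^{1/2}\bm\Psi(0)\|^2$. So does the spectrum above $C_2k^2$, if $C_2$ is large. Hence the spectral measure of $\bm\Psi(0)$ gives mass at least $1/(4C_2)$ to $[k^2/4,C_2k^2]$.

Fix a nonzero $f\in C_c^\infty(-1,1)$. For $\lambda\in J_1=[k^2/8,2C_2k^2]$, define
$$\bpsi_\lambda=\ell^{-1}\int f(\tau/\ell)e^{i\lambda\tau}\bm\Psi(\tau)\,d\tau.$$
By (\ref{schr}), $\bm\Psi(\tau)=e^{-i\tau A}\bm\Psi(0)+O(k^{-\infty})$ in $L^2(\O)$. Using (\ref{schr}) and an integration by parts for the second formula, we get in $L^2(\O)$
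\begin{align*}
\bpsi_\lambda&=\widehat f\big(\ell(A-\lambda)\big)\bm\Psi(0)+O(k^{-\infty}),\\
\ell(A-\lambda)\bpsi_\lambda&=-i\,\widehat{f'}\big(\ell(A-\lambda)\big)\bm\Psi(0)+O(k^{-\infty}).
\end{align*}
Since $\ell k^2\to\infty$, the spectral theorem gives
$$\int_{J_1}\|\bpsi_\lambda\|^2d\lambda\geq\frac c\ell,\qquad\int_{J_1}\Big(\ell^2\|(A-\lambda)\bpsi_\lambda\|^2+\frac1{\ell k^2}\Big)d\lambda\leq\frac C\ell.$$
Therefore some $\lambda\in J_1$ satisfies
$$\ell^2\|(A-\lambda)\bpsi_\lambda\|^2+\frac1{\ell k^2}\leq C\|\bpsi_\lambda\|^2.$$
Put $\kappa=\sqrt\lambda$, which is comparable to $k$. Then $\ell^{-1}=o(\kappa)$ and $\|\bpsi_\lambda\|^{-1}\leq Ck$. Also, $\na\cdot\bpsi_\lambda$ is $O(k^{-\infty})$ in $C^1(\overline\O)$, and $\Delta\bpsi_\lambda$ is $O(k^{-\infty})$ on $\Gamma$. So the fields $\bpsi_\lambda/\|\bpsi_\lambda\|$ satisfy (\ref{qm}) and are orthogonal to $\cN$. This contradicts Theorem \ref{geo}. \endpf

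\pf{Proof of Theorem \ref{obs}.} Fix $\mu$ as in Proposition \ref{high}.

\pf{Step 1.} We claim that
\begin{equation}\label{comp}
\sup_{0<t\leq L}\varrho(t)^6\|Z(t)\|\leq C\big(\|Z(L/2)\|+\|\varrho^4\cB^*Z\|_{H^{-m}(\o\times(0,L))}\big).
\end{equation}
In case (I) this follows from Proposition \ref{high}, because $\varrho$ is smooth on $[0,L]$. In case (II), eliminate $\Delta\varphi$ between the two equations (\ref{phid}). This gives the transport equation
$$\varphi_t+\mathbf{b}\cdot\na\varphi=\mathcal{D}d:=-d+B^{-1}\big(\Delta d-d_t+2\na\cdot(\ba d)\big).$$

Let $f\in C_c^\infty(\o'\times(0,L))$ with $\|f\|_{H^{m+2}}\leq1$, and solve
$$\zeta_t+\na\cdot(\mathbf{b}\zeta)=\varrho^5f,\qquad\zeta(0)=0$$
along characteristics. Then $\zeta$ is smooth and vanishes near $t=0$. By the choice of $L$, its spatial support lies in a fixed compact subset of $\o$. Moreover,
$$\|\zeta\|_{H^{m+2}(\o\times(0,t))}\leq C\|\varrho^5f\|_{H^{m+2}(\o\times(0,t))}\leq C\varrho(t)^{9/2}.$$
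Each derivative of $\varrho^{-4}$ is $O(\varrho^{-17/4})$. Summing over the time intervals on which $\varrho$ doubles, we get $\|\varrho^{-4}\partial_{x,t}^\alpha\zeta\|_{H^m}\leq C$ for $|\alpha|\leq2$.

Let $\chi(t)$ be a cutoff equal to $1$ on $[0,L/2]$ and to $0$ near $L$, and let $\mathcal{D}^*$ be the formal adjoint of $\mathcal D$. Integration by parts gives
$$\iint\varrho^5\varphi f=-\iint d\,\mathcal{D}^*(\chi\zeta)+\iint\varphi\big((1-\chi)\varrho^5f-\chi'\zeta\big).$$
The first term is bounded by $C\|\varrho^4d\|_{H^{-m}(\o\times(0,L))}$. The second involves only $t\geq L/2$, so it is bounded by $C\|Z(L/2)\|$. Taking the supremum over $f$ and using Proposition \ref{high}, we obtain (\ref{comp}).

\pf{Step 2.} It remains to bound $\|Z(L/2)\|$ by the observation. If this fails, there are solutions with $\|Z(L/2)\|=1$ whose observations tend to zero. By (\ref{comp}) and Lemma \ref{cplx}, they are locally bounded on $D^+$ in every $H^j(\O)$. A subsequence converges locally uniformly to a holomorphic $H$-valued solution $Z$ on $D^+$ such that
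$$\|Z(L/2)\|=1,\qquad\cB^*Z=0\ \text{ in }\o\times(0,L).$$

Let $X=(\ba,B,\varphi,d)$ and $t=\sigma+i\tau$. The equations of the trajectory and (\ref{phid}) express $\Delta X$ as a polynomial in $X$, $\na X$ and $\partial_\sigma X$. (In the equation for $d$, replace $\Delta\varphi$ by $\varphi_\sigma+\ba\cdot\na\varphi+d$.) By holomorphy, $(\partial_\sigma^2+\partial_\tau^2)X=0$. So the real and imaginary parts of $X$ solve a semilinear elliptic system in $\O\times D^+\subset\mathbb{R}^4$, with the Laplacian as principal part. Smooth solutions of analytic elliptic systems are real analytic \cite{Mor}. Hence $\cB^*Z=0$ in all of $\O\times(0,L)$.

In case (I), $\varphi=0$, and (\ref{phid}) gives $d=0$. In case (II), $d=0$, and (\ref{phid}) gives $\na\cdot(B\na\varphi)=0$. Since $B>0$ in $\O$ and $\varphi=0$ on $\Gamma$, again $\varphi=0$.

In both cases $\bpsi(L/2+t)=e^{-tA}\bpsi(L/2)$ is divergence-free for $0\le t<L/2$, and hence for all $t\ge0$ by analyticity. By uniqueness for Dirichlet series, the projection of $\bpsi(L/2)$ on each eigenspace of $A$ is divergence-free. Thus $\bpsi(L/2)\in\cN\cap\cN^\perp=\{0\}$, which contradicts $\|Z(L/2)\|=1$. \endpf

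\pf{Proof of Theorem \ref{null}.} Let $M$ denote the sum of norms on the right side of (\ref{cost}). For solutions of (\ref{lin}) and (\ref{adj}),
$$(Y(L),Z(0))=(Y_1,Z(L))+\int_0^L(F(t),Z(L-t))\,dt+\int_0^L(h(t),\cB^*Z(L-t))\,dt.$$
By Theorem \ref{obs}, the sum of the first two terms on the right is a linear functional of $\hat\varrho^4\cB^*Z(L-\cdot)\in H^{-m}(\o\times(0,L))$, of norm at most $CM$. Extend it by continuity, and by zero on the orthogonal complement. Represent the extension by $-\widetilde h\in H^m_0(\o\times(0,L))$, and put $h=\hat\varrho^4\widetilde h$. Then $h$ is linear in $(Y_1,F)$, $Y(L)=0$, and $G=F+\cB h$ satisfies
$$\|h\|_{H^m}+\|\hat\varrho^{-4}G\|_{L^2(0,L;H)}+\|Y\|_{V(0,L)}\leq CM.$$

The decay of $Y$ now follows from a convex weight, as in proofs of backward uniqueness \cite{AN}. For $0<\epsilon\leq\epsilon_0<L/2$, let $\Phi=4\mu(L+\epsilon-t)^{-3}$. Put $X=e^\Phi\chi Y$, where $\chi(t)$ is a cutoff equal to $0$ on $[0,L-\epsilon_0]$ and to $1$ near $L$. Then
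$$X_t+(A-\Phi')X=\mathcal{R}^*X+e^\Phi(\chi G+\chi'Y).$$
Since $X(0)=X(L)=0$,
$$\int_0^L\|X_t+(A-\Phi')X\|^2dt=\int_0^L\big(\|X_t\|^2+\|(A-\Phi')X\|^2+\Phi''\|X\|^2\big)dt.$$
On the support of $\chi$ we have $\Phi'\geq1$, $\Phi''\geq2\Phi'/\epsilon_0$ and
$$\|\mathcal{R}^*X\|^2\leq C(AX,X)\leq\tfrac14\|(A-\Phi')X\|^2+C'\Phi'\|X\|^2.$$
Fix $\epsilon_0$ small, so that the term $\mathcal{R}^*X$ is absorbed. Since $e^\Phi\leq\hat\varrho^{-4}$, letting $\epsilon\to0$ gives $\|\hat\varrho^{-4}Y\|_{L^2(0,L;H)}\leq CM$. Finally, $|(\hat\varrho^{-3})'|\leq C\hat\varrho^{-4}$, so the standard parabolic estimate for $\hat\varrho^{-3}Y$ gives (\ref{cost}). \endpf

\section{The proof of the main results}

\pf{Proof of Theorem \ref{main}.} (i) Let $\bpsi$ solve (\ref{eig}). The right sides of the equations for $\bv$ and $\ov$ are gradients, so they are orthogonal to $\bpsi$. Hence
\begin{equation}\label{inv}
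(\bv(t)-\ov(t),\bpsi)=e^{-\lambda t}(\bv_0-\ov_0,\bpsi),\qquad0\leq t\leq T,
\end{equation}
which proves (i).

(ii) The difference $Y=(y,\bz)=(u-\ou,\bv-\ov)$ solves the linearized system with the source
$$\mathcal{Q}(Y)=\big(\na\cdot(y\bz),\,-\na|\bz|^2\big)\in H.$$
By the Sobolev embeddings into $L^4(\O)$,
\begin{equation}\label{bil}
\|\na(fg)\|\leq C\big(\|f\|_{H^1(\O)}\|g\|_{H^{3/2}(\O)}+\|f\|_{H^{3/2}(\O)}\|g\|_{H^1(\O)}\big).
\end{equation}
So $\mathcal{Q}$ is a bounded quadratic map from $V(0,t)$ to $L^2(0,t;H)$, for each $t>0$.

Put $t_1=t_2-L$ and take $h=0$ on $(0,t_1)$. By (\ref{bil}) and Gronwall's inequality, the linearized Cauchy problem is well posed in $V(0,t_1)$. For small $\delta$, the inverse function theorem gives a solution on $(0,t_1)$ with $\|Y\|_{V(0,t_1)}\leq C\|Y_0\|_{H^1(\O)}$. By (\ref{inv}), $Y_1:=Y(t_1)$ belongs to $H$.

Shift $(t_1,t_2)$ to $(0,L)$, and write $\|F\|_*=\|\hat\varrho^{-6}F\|_{L^2(0,L;H)}$. Let $Y_F$ be the controlled solution given by Theorem \ref{null}. It is affine in $F$, and $\hat\varrho^{-6}\mathcal{Q}(Y_F)=\mathcal{Q}(\hat\varrho^{-3}Y_F)$. Put $\epsilon=\|Y_1\|_{H^1(\O)}$. For $F,\widetilde F$ in the ball $\|\cdot\|_*\leq\epsilon$, (\ref{cost}) gives
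$$\|\mathcal{Q}(Y_F)\|_*\leq C\epsilon^2,\qquad\|\mathcal{Q}(Y_F)-\mathcal{Q}(Y_{\widetilde F})\|_*\leq C\epsilon\|F-\widetilde F\|_*.$$
For small $\delta$, the map $F\mapsto\mathcal{Q}(Y_F)$ is thus a contraction of this ball. Its fixed point gives a solution of the nonlinear system on $(t_1,t_2)$ with $Y(t_2)=0$. Set $h=0$ and $Y=0$ on $(t_2,T)$. Then $h\in H^m_0(\o\times(0,T))$ and
\begin{equation}\label{fin}
\|h\|_{H^m}+\|Y\|_{V(0,T)}\leq C\|Y_0\|_{H^1(\O)}.
\end{equation}

(iii) Let $u^-=\max\{-u,0\}$, which vanishes on $\Sigma$. As long as $h_1=0$, testing the first equation with $u^-$ gives
$$\frac{d}{dt}\|u^-\|^2\leq C\|\bv\|_{L^\infty(\O)}^2\|u^-\|^2,$$
and $\bv\in L^2(0,T;L^\infty(\O))$. So $u\geq0$ on $[0,T]$ in case (II), and on $[0,t_1]$ in case (I).

In case (I) we also have $y_t-\Delta y=\na\cdot(y\bv+\ou\bz)+h$. By (\ref{fin}), the right side is $O(\delta)$ in $L^\infty(0,T;L^{3/2}(\O))$. The operator $e^{-tA}$ maps $L^{3/2}(\O)$ to $L^\infty(\O)$ with norm at most $Ct^{-2/3}$. Duhamel's formula therefore gives $|y|\leq C\delta$ on $\O\times[t_1,t_2]$. Since $\ou$ has a positive minimum on $\overline\O\times[t_1,t_2]$, we get $u\geq0$ there for small $\delta$. After $t_2$, $u=\ou$. \endpf

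\pf{Proof of Corollary \ref{cor}.} If $\cN=\{0\}$, apply Theorem \ref{main}(ii). If $\bpsi\neq0$ is a real solution of (\ref{eig}), then by Theorem \ref{main}(i) no state $(\ou_0,\ov_0+\epsilon\bpsi)$ with $\epsilon\neq0$ can be steered to the trajectory.

Let $\O$ be simply connected. By Williams' theorem \cite{W1}, $\O$ fails the Pompeiu property if and only if, for some $\lambda>0$, there is a nonconstant $w$ with
$$\Delta w+\lambda w=0\ \text{ in }\O,\qquad w=\text{const},\quad\partial_\nu w=0\ \text{ on }\Gamma.$$
Given such a $w$, the field $\na^\perp w$ is a nonzero solution of (\ref{eig}). Conversely, let $\bpsi\neq0$ solve (\ref{eig}) and put $w=\mathrm{curl}\,\bpsi$. Then $\Delta w+\lambda w=0$, and (\ref{hodge}) gives $\na^\perp w=-\lambda\bpsi$. So $w$ is nonconstant and $\na w=0$ on the connected curve $\Gamma$. \endpf

\begin{thebibliography}{99}\small

\bibitem{AN} S. Agmon, L. Nirenberg, {\it Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space}, Comm. Pure Appl. Math., 20(1967), 207--229.

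\bibitem{Ber} C.A. Berenstein, {\it An inverse spectral theorem and its relation to the Pompeiu problem}, J. Analyse Math., 37(1980), 128--144.

\bibitem{BST} L. Brown, B.M. Schreiber, B.A. Taylor, {\it Spectral synthesis and the Pompeiu problem}, Ann. Inst. Fourier, 23(1973), 125--154.

\bibitem{BZ} N. Burq, M. Zworski, {\it Geometric control in the presence of a black box}, J. Amer. Math. Soc., 17(2004), 443--471.

\bibitem{CG} F.W. Chaves-Silva, S. Guerrero, {\it A uniform controllability result for the Keller-Segel system}, Asymptot. Anal., 92(2015), 313--338.

\bibitem{Daf} C.M. Dafermos, {\it On the existence and the asymptotic stability of solutions to the equations of linear thermoelasticity}, Arch. Rational Mech. Anal., 29(1968), 241--271.

\bibitem{DL} M. Duprez, P. Lissy, {\it Indirect controllability of some linear parabolic systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first order}, J. Math. Pures Appl., 106(2016), 905--934.

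\bibitem{DM} T. Duyckaerts, L. Miller, {\it Resolvent conditions for the control of parabolic equations}, J. Funct. Anal., 263(2012), 3641--3673.

\bibitem{EFRS} A. Enciso, A.J. Fern\'andez, D. Ruiz, P. Sicbaldi, {\it A Schiffer-type problem for annuli with applications to stationary planar Euler flows}, arXiv:2309.07977.

\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u, E. Zuazua, {\it Null controllability of linear heat and wave equations with nonlocal spatial terms}, SIAM J. Control Optim., 54(2016), 2009--2019.

\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, {\it Controllability of evolution equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Gue} S. Guerrero, {\it Null controllability of some systems of two parabolic equations with one control force}, SIAM J. Control Optim., 46(2007), 379--394.

\bibitem{GZ} B.Z. Guo, L. Zhang, {\it Local exact controllability to positive trajectory for parabolic system of chemotaxis}, Math. Control Relat. Fields, 6(2016), 143--165.

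\bibitem{Guo} J. Guo, {\it Convex counterexamples to the Schiffer and Pompeiu conjectures in dimensions 2--18, 20, and 21}, arXiv:2609.35419.

\bibitem{Hen} D. Henry, {\it Geometric theory of semilinear parabolic equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{LeZ} G. Lebeau, E. Zuazua, {\it Decay rates for the three-dimensional linear system of thermoelasticity}, Arch. Ration. Mech. Anal., 148(1999), 179--231.

\bibitem{LSN} H.A. Levine, B.D. Sleeman, M. Nilsen-Hamilton, {\it A mathematical model for the roles of pericytes and macrophages in the initiation of angiogenesis. I}, Math. Biosci., 168(2000), 77--115.

\bibitem{LiZ} J.-L. Lions, E. Zuazua, {\it Approximate controllability of a hydro-elastic coupled system}, ESAIM Control Optim. Calc. Var., 1(1995), 1--15.

\bibitem{Mor} C.B. Morrey, {\it On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. I}, Amer. J. Math., 80(1958), 198--218.

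\bibitem{Ol} G. Olive, {\it Compactness-uniqueness method for null controllability}, arXiv:2611.14790.

\bibitem{TY} Q. Tao, Y. Yang, {\it Small-time global boundary controllability of chemotaxis-fluid systems under nonnegativity constraints}, arXiv:2611.39578.

\bibitem{TZ} Q. Tao, M. Zhang, {\it Exact controllability to nonnegative trajectory for a chemotaxis system}, arXiv:2109.02305.

\bibitem{W1} S.A. Williams, {\it A partial solution of the Pompeiu problem}, Math. Ann., 223(1976), 183--190.

\bibitem{W2} S.A. Williams, {\it Analyticity of the boundary for Lipschitz domains without the Pompeiu property}, Indiana Univ. Math. J., 30(1981), 357--369.

\end{thebibliography}
\end{document}
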